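# Sharp limits on extending bivariate wrapped geometric distributions to networks of stations

Claude

*Autonomous unpublished manuscript*

## Abstract

Dhakad, Jha and Mukherjee model wind directions at two stations by bivariate wrapped geometric distributions on a discrete torus, with a dependence parameter $\rho\in[-1,1]$. We determine how far these models extend to more stations. Suppose that directions are recorded in $m\ge5$ categories and that every pair of stations must follow the same model, with equal locations, equal concentrations and rotation sign $\delta=1$. Joint distributions exist for every number of stations exactly when $0\le\rho\le\rho_*=1/(2\cos^2(\pi/m))$. At $\rho=\rho_*+\varepsilon$, the largest possible number of stations has order $\varepsilon^{-2}\min(m^2,\varepsilon^{-1})$, with constants depending only on a bound for the ratio of the geometric weights. For each fixed grid and concentration, we find the leading constant as $\varepsilon\to0$. For uniform weights on fine grids, the leading constant is given by a Fourier extremal problem and lies between 11.1 and 21.3. Finally, on a fixed grid with bounded weight ratios, the threshold persists when each pair has its own parameters: only a vanishing fraction of the pairs in a large network can have $|\rho|\ge\rho_*+\varepsilon$.

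## 1 Introduction

Wind direction is a standard example of circular data (Mardia and Jupp 2000). It is often reported as one of 16 compass points, and Mardia and Sriram (2020) give a general treatment of distributions for such observations. Simultaneous readings from several stations lie on a discrete torus whose dimension is the number of stations.

Dhakad, Jha and Mukherjee (2026) introduced the bivariate wrapped geometric (BWG) distribution and its generalization (BGWG) for two stations. They fitted these models separately to all three pairs among three Indian stations and obtained $|\hat\rho|>0.8$ each time. Models fitted in this way describe a network only if they are the bivariate marginals of one joint distribution. We ask how many stations such a joint distribution can have. No restriction is placed on its form, so the answer applies to every multivariate extension that keeps the bivariate models.

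Jones, Pewsey and Kato (2015) construct multivariate circular models in which the variables are independent given a latent angle. Carrière, Lhéritier and Cazals (2026) develop this approach further. With cardioid binding densities, it gives pair densities proportional to $1+\rho\cos(x-y)$ in every dimension, but only for $\rho\le1/2$.

The general question is one of finite exchangeability. By Diaconis and Freedman (1980), the law of two out of $d$ exchangeable variables is within $O(1/d)$ of a mixture of independent, identically distributed pairs. Carlier, Friesecke and Vögler (2021) describe all such laws through urn models. Liggett, Steif and Tóth (2007) study how far particular binary models can be extended. For pairs, the relevant cones are dual to the polyhedral approximations of the copositive cone studied by Bomze and de Klerk (2002).

On the matrix side, the cosine kernel with $m=5$ and $\rho=1$ is known not to be completely positive (Laurent and Piovesan 2015). Related examples appear in Frenkel and Weiner (2014) and Prakash et al. (2018), and the copositive cone of order five is fully described by Hildebrand (2012). The threshold $\rho_*$ is close in spirit to these examples. Our main contribution is to determine the number of stations beyond it, by impossibility bounds and matching constructions. We are not aware of earlier results giving the rates or constants obtained here.

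Section 2 formulates the problem and reduces it to a matrix question. Section 3 gives the threshold, the order of the maximal network size and the leading constants. Section 4 treats networks with unequal parameters, and Section 5 illustrates the bounds for 16 compass directions. Section 6 concludes. Proofs are collected in the appendices.

## 2 Network model for discrete circular data

We recall the bivariate model in Subsection 2.1 and define its extensions in Subsection 2.2.

### 2.1 The bivariate distributions

Throughout, $m\ge5$, $\mathbf Z_m=\{0,\dots,m-1\}$ and $\theta_k=2\pi k/m$. With $m$ categories at both stations, the BGWG probability mass function (pmf) has the form

$$
P(k,l)\propto w_k\,w'_l\,\{1+\rho\cos(\theta_k-\delta\theta_l-\phi)\},\qquad \rho\in[-1,1],\quad\delta\in\{-1,1\}. \tag{1}
$$

Here $w_k=q^{\zeta}+q^{m-\zeta}$, where $\zeta=(k-\alpha)\bmod m$ and $q\in(0,1)$. The vector $w'$ is defined in the same way from $(s,\beta)$, and $\phi=2\pi(\alpha-\delta\beta)/m$. Integer locations $\alpha,\beta$ give the BWG distribution.

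Our results allow arbitrary positive weights. The *ratio* of $w$ is $\max_k w_k/\min_k w_k$, and $\Lambda$ denotes an upper bound for it. Geometric weights have ratio at most $q^{-m/2}$. The limit $q=1$ gives constant weights.

Until Section 4 we take $w'=w$, $\delta=1$ and $\phi=0$. Let $J$ be the all-ones matrix, $C_{kl}=\cos(\theta_k-\theta_l)$ and $W=\operatorname{diag}(w)$. The pmf is then the symmetric matrix

$$
P_\rho=\frac{WK_\rho W}{w^\top K_\rho w},\qquad K_\rho=J+\rho C. \tag{2}
$$

### 2.2 Extension to several stations

A symmetric pmf $P$ is *$d$-extendible* if there are random variables $X_1,\dots,X_d$ such that $(X_i,X_j)$ has pmf $P$ for all $i\ne j$. Let $N\in\{2,3,\dots,\infty\}$ be the supremum of such $d$. For the pmf (2), we write $N(\rho)$.

A matrix is *completely positive* if it is a finite sum of matrices $uu^\top$ with $u\ge0$ entrywise. These matrices form a closed convex cone (Berman and Shaked-Monderer 2003). The following lemma determines $N$, up to an additive error, from the amount of diagonal needed to enter this cone.

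**Lemma 1.** *Let $P$ be a symmetric pmf with positive marginal vector $p$. Let $t$ be the least nonnegative number for which $P+t\operatorname{diag}(p)$ is completely positive. If $t=0$, then $N=\infty$. Otherwise,*

$$
\frac1t-\frac4{\min_kp_k}\le N\le\frac1t+1 .
$$

See Appendix A for the proof. The upper bound comes from the standard urn identity. The lower bound rounds a random pmf to integer counts and then cancels the rounding error exactly.

For the pmf (2), define

$$
D_\rho=\operatorname{diag}\left(\frac{(K_\rho w)_k}{w_k}\right),\qquad H=\frac{\operatorname{tr}D_\rho}{m^2}.
$$

Positive diagonal scaling preserves complete positivity, so the number in Lemma 1 is

$$
t(\rho)=\min\{t\ge0:\ K_\rho+tD_\rho\text{ is completely positive}\}.
$$

The matrix $K_\rho$ is nonnegative with row sums $m$. Consequently,

$$
m/\Lambda\le(D_\rho)_{kk}\le m\Lambda,\qquad H\le\Lambda,\qquad p_k\ge1/(\Lambda^2m). \tag{3}
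$$

For constant weights, $D_\rho=mI$ and $H=1$.

## 3 The largest number of stations

We first find the order of $N(\rho)$ uniformly in $m$. We then find its leading constant on fixed grids and on fine grids.

### 3.1 Threshold and order of growth

Put $c=\cos(\pi/m)$ and $\rho_*=1/(2c^2)$, so that $1/2<\rho_*<1$. For $j\in\mathbf Z_m$, define $v_j\in\mathbb R^m$ by

$$
(v_j)_k=1-c^{-1}\cos(\theta_k-\theta_j-\pi/m).
$$

This vector vanishes at $k=j,j+1$ and is positive elsewhere. Averaging over $j$ gives

$$
\frac1m\sum_jv_jv_j^\top=K_{\rho_*}. \tag{4}
$$

Thus $P_{\rho_*}$ has an explicit extension to any number of stations. Choose $j$ with probability proportional to $(w^\top v_j)^2$, and draw the stations independently from the pmf proportional to $Wv_j$. No larger $\rho$ can be extended indefinitely.

**Theorem 1.** *Let $m\ge5$, and let the weights in (2) have ratio at most $\Lambda$.*

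*(a) $N(\rho)=\infty$ if and only if $0\le\rho\le\rho_*$. For $\rho<0$, we have $N(\rho)\le1+2H/|\rho|$.*

*(b) There are positive constants $\kappa_1,\kappa_2$, depending only on $\Lambda$, such that for $0<\varepsilon\le1-\rho_*$,*

$$
\kappa_1\min\left(\frac{m^2}{\varepsilon^2},\frac1{\varepsilon^3}\right)\le N(\rho_*+\varepsilon)\le\kappa_2\min\left(\frac{m^2}{\varepsilon^2},\frac1{\varepsilon^3}\right).
$$

*(c) If $\rho>0$ and the integer $M\in[5,m]$ satisfies $\sqrt{2\rho}\cos(\pi/M)>1$, then*

$$
N(\rho)\le1+\frac{H\,\Phi_M^2}{\{\sqrt{2\rho}\cos(\pi/M)-1\}^2},\qquad \Phi_M=\frac2M\cot^2\frac{\pi}{2M}-1-2\cos\frac\pi M .
$$

See Appendix B for the proof.

The threshold does not depend on the concentration or the location. Above it, the growth changes from quadratic to cubic at $\varepsilon\asymp m^{-2}$. For large $d$ and bounded weight ratio, a network of $d$ stations can therefore exceed $\rho_*$ by an amount of order $\min(md^{-1/2},d^{-1/3})$. This is much larger than the $1/d$ error in the finite de Finetti theorem.

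### 3.2 The leading constant on a fixed grid

Let $T\subset\mathbb R^m$ be the span of $\mathbf 1$, $(\cos\theta_k)_k$ and $(\sin\theta_k)_k$. Let $\Pi$ be the orthogonal projection onto $T^\perp$. Write $V$ for the matrix with columns $v_j$, and $B$ for the matrix with columns $b_j=(e_j+e_{j+1})/2$, where the $e_j$ are the coordinate vectors.

Define $\tau$ as the maximum of $\operatorname{tr}(B^\top G)$ over $\lambda\in\mathbb R^m$ and $G\in\mathbb R^{m\times m}$ subject to

$$
V\operatorname{diag}(\lambda)V^\top=K_{\rho_*},\qquad GV^\top=0,\qquad
\begin{pmatrix}\operatorname{diag}(\lambda)&G^\top\\ G&\Pi D_{\rho_*}\Pi\end{pmatrix}\succeq0. \tag{5}
$$

These constraints force $\lambda\ge0$ and $\sum_j\lambda_j=1$, so the feasible set is compact. By (4), it contains $(\mathbf 1/m,0)$. The size of this semidefinite program depends only on $m$.

**Theorem 2.** *Fix $m\ge5$ and positive weights in (2). As $\varepsilon\downarrow0$,*

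$$
N(\rho_*+\varepsilon)\sim\frac{(2\rho_*\tau)^2}{\varepsilon^2}.
$$

*For constant weights, $\tau=S_m:=\sum_{n=2}^{m-2}|\cos(\pi n/m)|$. In general, $\Lambda^{-1/2}S_m\le\tau\le\Lambda^{1/2}S_m$.*

See Appendix C for the proof.

### 3.3 The leading constant on fine grids

For a function $f$ on the real line, write $\hat f(y)=\int f(x)e^{ixy}\,dx$. Define

$$
U=\inf_f\ \operatorname{Var}(f)\,\|\hat f\|_1^2,
$$

where $f$ ranges over probability densities with finite variance.

**Theorem 3.** *Let the weights in (2) be constant. If $\varepsilon\downarrow0$ and $m^2\varepsilon\to\infty$, then*

$$
N(\rho_*+\varepsilon)\sim\frac{27U}{8\varepsilon^3}.
$$

*Moreover, $\pi^2/3\le U\le2\pi$, so $11.1<27U/8<21.3$.*

See Appendix D for the proof.

The cubic rate has a simple interpretation. The function $1-(1+\varepsilon)\cos x$ is negative on an arc of length about $\varepsilon^{1/2}$, where its depth is $\varepsilon$. Making it nonnegative introduces higher harmonics of size $\varepsilon^{3/2}$. The pair law forces these harmonics of the empirical distribution of $d$ stations to have root mean square $d^{-1/2}$. The two sizes agree when $d\asymp\varepsilon^{-3}$.

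## 4 Networks with unequal parameters

In applications each pair has its own fitted parameters. We therefore allow $w$, $w'$, $\rho$, $\delta$ and $\phi$ in (1) to vary from pair to pair.

**Theorem 4.** *Fix $m\ge5$, $\Lambda\ge1$ and $\varepsilon>0$. There is an integer $a=a(m,\Lambda,\varepsilon)$ with the following property. Suppose that every pair among $X_1,\dots,X_d$ has a pmf of the form (1), with weights of ratio at most $\Lambda$ and dependence parameter $\rho_{ij}$. Then the graph of pairs with $|\rho_{ij}|\ge\rho_*+\varepsilon$ contains no complete bipartite subgraph with $a$ vertices on each side. In particular, it has $O(d^{2-1/a})$ edges, with implied constant depending only on $a$.*

See Appendix E for the proof.

This covers all BGWG networks on a common grid whose concentration parameters are bounded away from zero. By Theorem 1(a), the constant $\rho_*$ cannot be lowered.

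Some exceptional pairs can occur. Let $X_1$ be uniform and, given $X_1$, draw the other stations independently with probabilities $\{1+\cos(\theta_k-X_1)\}/m$. Then $d-1$ pairs have $\rho=1$, and all others have $\rho=1/2$.

## 5 Illustration for 16 compass directions

For $m=16$, we have $\rho_*\approx0.5198$ and $S_{16}\approx7.192$. For constant weights, the leading constant in Theorem 2 is about $55.9$. Table 1 gives bounds away from the threshold.

**Table 1.** Upper bounds from Theorem 1(c) for $m=16$.

| $\rho$ | $M$ | Upper bound on $N(\rho)$ |
|---|---|---|
| 0.700 | 8 | $1+1389H$ |
| 0.804 | 7 | $1+355H$ |
| 0.900 | 6 | $1+140H$ |
| 1.000 | 5 | $1+66H$ |

**Interpretation:** The first dataset of Dhakad, Jha and Mukherjee (2026) has $\hat\rho=0.804$ and both concentrations near $0.8$. For comparison, take the symmetric model (2) with $\rho=0.804$, $q=0.8$ and an integer location. Then $H<1.08$, so at most 384 stations can share this pair law.

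Their other estimates are $-0.945$ and $-0.834$, so all three exceed $\rho_*$ in absolute value. Our bounds do not rule out such values for three stations. They show that, with concentration parameters bounded away from zero, such values cannot be typical of a large network in which every pair is BGWG.

## 6 Conclusion

For the symmetric model (2) with $m\ge5$, only the interval $[0,\rho_*]$ of the bivariate parameter range is available in every dimension. Above this interval, we have determined the maximal number of stations up to constants depending on the weight ratio. We have also identified the leading constant on every fixed grid and, for constant weights, on fine grids.

The exact value of $U$ remains open. So do the fine-grid constant for nonconstant weights and the best exponent in Theorem 4.

## Appendix A. Proof of Lemma 1

Write $\Delta=\operatorname{diag}(p)$. We use the standard fact that a nonnegative, symmetric, diagonally dominant matrix $A$ is completely positive. Indeed, it equals $\sum_{k<l}A_{kl}(e_k+e_l)(e_k+e_l)^\top$ plus a nonnegative diagonal matrix. Applied to $P+\Delta$, this shows that $t$ exists and $t\le1$.

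Suppose that $P$ is $d$-extendible, and let $z$ be the vector of category counts of the $d$ variables. Then

$$
\mathbb E\,zz^\top=d(d-1)P+d\Delta .
$$

Hence $t\le1/(d-1)$, which is the upper bound.

For the converse, let $\mathcal C_d$ be the convex cone of nonnegative multiples of $d$-extendible pmfs. It contains every completely positive matrix, by conditionally independent sampling. This settles the case $t=0$. It also contains $zz^\top-\operatorname{diag}(z)$ for every nonnegative integer vector $z$ with sum $d$, by drawing without replacement from an urn with composition $z$.

Let $t>0$ and $L=1/\min_kp_k$. We may assume $1/t\ge4L$, since otherwise the lower bound is trivial. Set $d=\lfloor1/t-2L\rfloor+1$. There is a finitely supported random pmf $f$ with

$$
\mathbb E\,ff^\top=\frac{P+t\Delta}{1+t}.
$$

Taking row sums gives $\mathbb Ef=p$.

Given $f$, round the vector $df$ by the pivotal method of Deville and Tillé (1998). While nonintegral coordinates remain, choose two of them. Move mass between them, in one direction or the other, until one first reaches an integer. Choose the probabilities of the two directions so that the mean change is zero.

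Each coordinate is a martingale, and each product of two distinct coordinates is a supermartingale. The final integer vector $z$ has sum $d$, and each $z_k$ is the floor or the ceiling of $df_k$. Thus $R=\mathbb E\operatorname{Cov}(z\mid f)$ has zero row sums, nonpositive off-diagonal entries and $R_{kk}\le1/4$.

Since $\mathbb E\,zz^\top=d^2\,\mathbb E\,ff^\top+R$, we obtain

$$
\frac{d^2}{1+t}P=\mathbb E\{zz^\top-\operatorname{diag}(z)\}+(\nu\Delta-R),\qquad \nu=\frac{d\{1-(d-1)t\}}{1+t}.
$$

Our choice of $d$ gives $d\ge1/(2t)$ and $1-(d-1)t\ge2Lt$. Hence $\nu\ge L/2$, so $\nu p_k\ge1/2\ge2R_{kk}$. The matrix $\nu\Delta-R$ is therefore nonnegative and diagonally dominant. Both terms on the right lie in $\mathcal C_d$, and so $N\ge d>1/t-2L$. ∎

## Appendix B. Proof of Theorem 1

For $u\in\mathbb R^m$ and a real symmetric matrix $A$, put

$$
\hat u(n)=\frac1m\sum_ku_ke^{in\theta_k},\qquad A[n]=\frac1{m^2}\sum_{k,l}A_{kl}e^{in(\theta_k-\theta_l)}.
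$$

Then $(uu^\top)[n]=|\hat u(n)|^2$ and

$$
(K_\rho+tD_\rho)[n]=
\begin{cases}
1+tH,&n\equiv0\pmod m,\\
\rho/2+tH,&n\equiv\pm1\pmod m,\\
tH,&\text{otherwise.}
\end{cases} \tag{6}
$$

### B.1 Upper bounds

**Lemma 2.** *Let $F(x)=\sum_nF_ne^{inx}\ge0$ have degree at most $m-2$, with $F_0=1$. For $0\le\rho\le1$,*

$$
\sqrt{2\rho}\,|F_1|-1\le\sqrt{t(\rho)H}\sum_{|n|\ge2}|F_n|.
$$

*Proof.* For $u\ge0$ and every $\psi$, we have $\sum_ku_kF(\theta_k-\psi)\ge0$. Choose $\psi$ to make the terms with $n=\pm1$ as negative as possible. This gives

$$
2|F_1|\,|\hat u(1)|\le\hat u(0)+\sum_{|n|\ge2}|F_n|\,|\hat u(n)|.
$$

Apply Minkowski's inequality over the vectors $u$ in a completely positive decomposition of $K_\rho+t(\rho)D_\rho$. With $y=t(\rho)H$, equation (6) yields

$$
2|F_1|\sqrt{\rho/2+y}\le\sqrt{1+y}+\sqrt y\sum_{|n|\ge2}|F_n|.
$$

Now use $\rho/2+y\ge(\rho/2)(1+y)$ and divide by $\sqrt{1+y}$. ∎

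For $5\le M\le m$, we use the extremal polynomial of Fejér (1916),

$$
F(x)=\frac2M\Big|\sum_{j=1}^{M-1}\sin(\pi j/M)e^{ijx}\Big|^2. \tag{7}
$$

It has degree $M-2$ and nonnegative coefficients, with $F_0=1$ and $F_1=\cos(\pi/M)$. Also $F(0)=(2/M)\cot^2(\pi/(2M))\le M$. Hence $\sum_{|n|\ge2}|F_n|=\Phi_M\le M$, and Lemmas 1 and 2 prove part (c).

For $0\le\rho\le\rho_*$, the matrix $K_\rho$ is a convex combination of $J$ and the matrix (4). Thus $t(\rho)=0$. For $\rho>\rho_*$, part (c) with $M=m$ shows that $N(\rho)$ is finite. For $\rho<0$, equation (6) requires $\rho/2+t(\rho)H\ge0$. Together with Lemma 1, this proves part (a).

Now let $\rho=\rho_*+\varepsilon\le1$, so that $\varepsilon<1/2$. Take $M=\min(m,\lceil5/\sqrt\varepsilon\rceil)$. If $M=m$, then $2\rho\cos^2(\pi/M)=1+\varepsilon/\rho_*\ge1+\varepsilon$. Otherwise,

$$
2\rho\cos^2(\pi/M)\ge(1+2\varepsilon)(1-\pi^2\varepsilon/25)\ge1+\varepsilon .
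$$

Since $\sqrt{1+\varepsilon}-1\ge\varepsilon/3$, part (c) gives

$$
N(\rho)\le1+9\Lambda\varepsilon^{-2}\min(m^2,36/\varepsilon).
$$

This proves the upper bound in part (b).

### B.2 Constructions

**Lemma 3.** *If $0<\varepsilon\le\min(10^{-3},1.6/m^2)$ and $0\le\rho\le\rho_*+\varepsilon$, then $t(\rho)\le400\Lambda\varepsilon^2/m^2$.*

*Proof.* Put $\gamma=10\varepsilon$, $g_j=e_j-e_{j+1}$ and

$$
u_j=(1+\gamma)v_j-\gamma\mathbf 1+\gamma(e_j+e_{j+1}).
$$

The vector $u_j$ vanishes at $j$ and $j+1$. At the other coordinates,

$$
(v_j)_k\ge1-\cos(3\pi/m)/c=4\sin^2(\pi/m)\ge16/m^2\ge\gamma .
$$

Thus $u_j\ge0$. Clearly $\mathbf 1\pm g_j\ge0$ as well. We claim that

$$
\frac1m\sum_j\Big\{u_ju_j^\top+\frac{\gamma^2}2\sum_{\pm}(\mathbf 1\pm g_j)(\mathbf 1\pm g_j)^\top\Big\}=aJ+bC+\frac{4\gamma^2}mI, \tag{8}
$$

where

$$
a=1+\frac{4\gamma}m+\gamma^2,\qquad b=(1+\gamma)^2\rho_*-\frac{4\gamma(1+\gamma)}m .
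$$

Both sides are circulant, so it suffices to compare their coefficients $A[n]$. These agree because

$$
\hat u_j(0)=1+\frac{2\gamma}m,\qquad|\hat u_j(1)|=\frac{1+\gamma}{2c}-\frac{2\gamma c}m,\qquad|\hat g_j(n)|=\frac2m\Big|\sin\frac{\pi n}m\Big|,
$$

and $|\hat u_j(n)|=(2\gamma/m)|\cos(\pi n/m)|$ for $2\le n\le m-2$.

Next,

$$
b-a\rho_*=\gamma\{2\rho_*-4(1+\rho_*+\gamma)/m\}.
$$

The expression in braces exceeds $0.108$. For $m=5$ and $m=6$, this follows from $\gamma\le0.01$ and the values $\rho_*=3-\sqrt5$ and $\rho_*=2/3$. For $m\ge7$, the expression is at least $1-6.04/m$. Since $a\le1.0081$, we get $b/a\ge\rho_*+\gamma/10\ge\rho$.

Multiply (8) by $\rho/b$, which is at most $1/a\le1$. By (3), adding a nonnegative multiple of $J$ and a nonnegative diagonal matrix then produces $K_\rho+(4\gamma^2\Lambda/m^2)D_\rho$. This matrix is therefore completely positive. ∎

The next lemma transfers a construction from a coarser grid. Subscripts on $N$ indicate the grid and the weights.

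**Lemma 4.** *Let $5\le M\le m$. For positive weights $w$ on $\mathbf Z_m$, there are positive weights $\tilde w$ on $\mathbf Z_M$, of no larger ratio, such that*

$$
N_{m,w}\big(\rho'\cos^2(\pi/M)\big)\ge N_{M,\tilde w}(\rho'),\qquad0\le\rho'\le1.
$$

*Proof.* Take $F$ from (7). For each angle $y=2\pi j/M$, set $\tilde w_y=\sum_kw_kF(\theta_k-y)$. Since $\sum_kF(\theta_k-y)=m$, these weights lie between $m\min_k w_k$ and $m\max_k w_k$.

Let $Y_1,\dots,Y_d$ extend the model with parameters $(M,\tilde w,\rho')$. Given these variables, draw the $X_i$ independently, with $X_i=\theta_k$ having probability $w_kF(\theta_k-Y_i)/\tilde w_{Y_i}$. The pmf of each pair $(X_i,X_j)$ is proportional to

$$
w_kw_l\sum_{y,y'}F(\theta_k-y)F(\theta_l-y')\{1+\rho'\cos(y-y')\}.
$$

Because $F$ has degree $M-2$,

$$
\sum_yF(x-y)=M,\qquad\sum_yF(x-y)e^{iy}=M\cos(\pi/M)e^{ix}.
$$

The pair pmf is therefore (2) with $\rho=\rho'\cos^2(\pi/M)$. ∎

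It remains to prove the lower bound in part (b). Since $N\ge2$, we may assume that $\varepsilon$ is smaller than a constant depending only on $\Lambda$. Put $\rho=\rho_*+\varepsilon$.

If $\varepsilon\le m^{-2}$, Lemmas 1 and 3 together with (3) give

$$
N(\rho)\ge\frac{m^2}{400\Lambda\varepsilon^2}-4\Lambda^2m\ge\frac{m^2}{800\Lambda\varepsilon^2}.
$$

If $\varepsilon>m^{-2}$, take $M=\lfloor(8\varepsilon)^{-1/2}\rfloor$. Then $M<m$, and $M\ge40$ for small $\varepsilon$. Since $\rho_*-1/2=\tfrac12\tan^2(\pi/m)\le7/m^2$, we have $\rho\le1/2+M^{-2}$. Hence

$$
\rho':=\frac{\rho}{\cos^2(\pi/M)}\le\frac1{2\cos^2(\pi/M)}+\frac{1.6}{M^2}.
$$

Apply Lemmas 1 and 3 on the grid of size $M$, with $1.6/M^2$ in place of $\varepsilon$, and then apply Lemma 4. This gives

$$
N(\rho)\ge\frac{M^6}{1024\Lambda}-4\Lambda^2M.
$$

For small $\varepsilon$, this is at least $\varepsilon^{-3}$ times a positive constant depending only on $\Lambda$. ∎

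## Appendix C. Proof of Theorem 2

By Lemma 1, the asymptotic formula follows once we show that $\tau>0$ and

$$
\frac{\rho/\rho_*-1}{\sqrt{t(\rho)}}\longrightarrow2\tau\qquad\text{as }\rho\downarrow\rho_*. \tag{9}
$$

Write $D_*=D_{\rho_*}$. Implied constants in this appendix may depend on $m$ and $w$.

### C.1 The value of $\tau$

For constant weights, the program (5) is invariant under cyclic shifts. Averaging over the shifts, we may take $\lambda=\mathbf 1/m$ and $G$ circulant. The constraints then say that the eigenvalues of $G$ vanish at frequencies $0,\pm1$ and have modulus at most one elsewhere.

The eigenvalue of $B$ at frequency $n$ has modulus $|\cos(\pi n/m)|$. Thus $\operatorname{tr}(B^\top G)\le S_m$, and matching the phases gives a real $G$ attaining this value.

The value of (5) is monotone in $D_*$, and it is multiplied by $\sqrt x$ when $D_*$ is multiplied by $x$. The general bounds on $\tau$ now follow from (3).

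### C.2 Two preliminary facts

First,

$$
xJ+\Gamma\ \text{ is completely positive whenever }\ \Gamma\succeq0\ \text{ and }\ x\ge\operatorname{tr}\Gamma. \tag{10}
$$

To see this, write $\Gamma$ as a sum of matrices $gg^\top$. Each matrix $\|g\|^2J+gg^\top$ is the average of the outer squares of the two nonnegative vectors $\|g\|\mathbf 1\pm g$.

Second, define the linear functional $Q(A)=4c^2A[1]-A[0]$, and abbreviate $Q(uu^\top)$ to $Q(u)$. Then $Q(K_\rho)=\rho/\rho_*-1$, $Q(C)=1/\rho_*$ and $Q(v_j)=0$.

If $\hat u(0)=1$, we can write

$$
u_k=1-r\cos(\theta_k-\psi)+h_k,\qquad h=\Pi u,\quad r\ge0,
$$

and then $Q(u)=c^2r^2-1$. Let $x$ and $y$ be the entries of $u-h$ at $j$ and $j+1$, and put $\omega=\psi-\theta_j-\pi/m$. We have $(x+y)/2=1-rc\cos\omega$ and $(x-y)/2=r\sin(\pi/m)\sin\omega$. Therefore

$$
Q(u)=-(x+y)+\tfrac14(x+y)^2+\tfrac14\cot^2(\pi/m)(x-y)^2. \tag{11}
$$

### C.3 The upper limit in (9)

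Let $\mathcal S=\{u\ge0:\hat u(0)=1\}$, which is compact. For $u\in\mathcal S$, evaluation at a grid point nearest to $\psi$ gives $cr\le1+\|h\|$. Hence

$$
Q(u)\le O(\|h\|)\qquad\text{on }\mathcal S. \tag{12}
$$

If $h=0$, then $Q(u)\le0$, with equality only when $u$ is one of the $v_j$.

Near $(0,0)$, the right side of (11) decreases in both variables. Nonnegativity of $u$ gives $x\ge-h_j$ and $y\ge-h_{j+1}$. There are therefore disjoint neighbourhoods $\mathcal N_j$ of the $v_j$ in $\mathcal S$ such that

$$
Q(u)\le2b_j^\top h+O(\|h\|^2)\qquad\text{on }\mathcal N_j. \tag{13}
$$

Take any sequence $\rho\downarrow\rho_*$. By Appendix B, $t=t(\rho)$ is positive and tends to zero. Write

$$
K_\rho+tD_\rho=\int_{\mathcal S}uu^\top\,d\mu,
$$

where the measure $\mu$ depends on $\rho$ and has mass $1+tH$. Since $\Pi K_\rho=0$,

$$
\int hh^\top d\mu=t\,\Pi D_\rho\Pi,\qquad\int h(u-h)^\top d\mu=O(t). \tag{14}
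$$

Along a subsequence, $\mu$ converges weakly to a measure with second moment matrix $K_{\rho_*}$. Under this limit, $h=0$ almost everywhere and $Q$ has integral zero. The limit is thus supported on the $v_j$. Its masses $\lambda_j$ satisfy the first constraint in (5).

In particular, the $\mu$-mass outside $\bigcup_j\mathcal N_j$ tends to zero, and $\int_{\mathcal N_j}\|u-v_j\|^2d\mu\to0$. By (14) and the Cauchy–Schwarz inequality, the integral of $\|h\|$ outside $\bigcup_j\mathcal N_j$ is $o(\sqrt t)$.

Pass to a further subsequence on which the bounded vectors $t^{-1/2}\int_{\mathcal N_j}h\,d\mu$ converge. Let $G$ have their limits $g_j$ as columns. Dividing the second identity in (14) by $\sqrt t$ and using Cauchy–Schwarz gives $\sum_jg_jv_j^\top=0$.

Consider the vector formed by the $m$ indicators of the sets $\mathcal N_j$, followed by $h/\sqrt t$. Its second moment matrix under $\mu$ converges to the block matrix in (5). Hence $(\lambda,G)$ is feasible.

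Finally, integrating (12) and (13) gives

$$
\rho/\rho_*-1+O(t)=\int Q\,d\mu\le2\sqrt t\,\operatorname{tr}(B^\top G)+o(\sqrt t).
$$

The upper limit in (9) is therefore at most $2\tau$.

### C.4 The lower limit in (9)

Fix $\sigma\in(0,1)$. Mix an optimizer of (5) with the feasible point $(\mathbf 1/m,0)$, giving weight $\sigma$ to the latter. The resulting $(\lambda,G)$ has $\lambda>0$ and objective value $\tau'=(1-\sigma)\tau$. Let $g_j$ be the columns of $G$, and put $z_j=g_j/\lambda_j\in T^\perp$. The constraints and a Schur complement give

$$
\sum_j\lambda_jz_jv_j^\top=0,\qquad\sum_j\lambda_jz_jz_j^\top\preceq(1-\sigma)\Pi D_*\Pi. \tag{15}
$$

Choose $\ell_j$ in the span of the cosine and sine vectors so that $\ell_j+z_j$ vanishes at $j$ and $j+1$. Then

$$
u_j=v_j+\eta(\ell_j+z_j)
$$

is nonnegative for all small $\eta>0$. Put $A_1=\sum_j\lambda_j(v_j\ell_j^\top+\ell_jv_j^\top)$. Differentiating (11) along $v_j+\eta\ell_j$ gives $Q(A_1)=2\sum_j\lambda_jb_j^\top z_j=2\tau'$.

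The symmetric matrices with range in $T$ form a space of dimension six. Any five of the matrices $v_jv_j^\top$ are linearly independent. Indeed, any three of the $v_j$ are independent, so a product of two linear forms on $T$ can be chosen to vanish at four given $v_j$ and not at a fifth. The matrices $v_jv_j^\top$ therefore span the kernel of $Q$ in this space. We can thus choose real numbers $\nu_j$ with

$$
\sum_j\nu_jv_jv_j^\top=2\tau'\rho_*C-A_1 .
$$

For small $\eta$, the matrix $A(\eta)=\sum_j(\lambda_j+\eta\nu_j)u_ju_j^\top$ is completely positive. By (15),

$$
A(\eta)=K_{\rho'}+\eta^2A_2+O(\eta^3),\qquad\rho'=\rho_*(1+2\tau'\eta),
$$

where $A_2$ is a fixed symmetric matrix with $\Pi A_2\Pi=\sum_j\lambda_jz_jz_j^\top$.

Again by (15), $D_*-A_2$ is positive definite on $T^\perp$. Choose $L$ so large that

$$
\Gamma=L(I-\Pi)+D_*-A_2
$$

is positive definite. Then choose $L'>L/m+\operatorname{tr}\Gamma$, and set

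$$
\rho(\eta)=(1-L'\eta^2)\rho'+2L\eta^2/m .
$$

Using $I-\Pi=(J+2C)/m$, we find

$$
K_{\rho(\eta)}+\eta^2D_{\rho(\eta)}-(1-L'\eta^2)A(\eta)=\eta^2\{(L'-L/m)J+\Gamma+o(1)\}.
$$

By (10), the right side is completely positive for small $\eta$. Hence $t(\rho(\eta))\le\eta^2$.

The function $\rho(\eta)$ is continuous and satisfies $\rho(\eta)/\rho_*-1=2\tau'\eta+O(\eta^2)$. It therefore takes every value slightly above $\rho_*$, and the lower limit in (9) is at least $2\tau'$. Letting $\sigma\downarrow0$ completes the proof. ∎

## Appendix D. Proof of Theorem 3

A normal density gives $U\le2\pi$. For any density $f$ with integrable transform, Fourier inversion gives $\|\hat f\|_1\ge2\pi\|f\|_\infty$. Among densities with a given upper bound, the uniform density has the least variance. Thus $\operatorname{Var}(f)\ge1/(12\|f\|_\infty^2)$, and $U\ge\pi^2/3$.

Under the hypotheses of the theorem, $H=1$ and

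$$
\rho=\rho_*+\varepsilon=\tfrac12+\varepsilon+o(\varepsilon).
$$

By a *smoothing density* we mean an even Schwartz probability density with compactly supported Fourier transform. Such densities exist, and rescaling makes their variance arbitrarily small.

### D.1 Upper bound

Let $f$ be a density with variance $\sigma^2<\infty$ and integrable transform. Convolution with a smoothing density does not increase $\|\hat f\|_1$, and it changes the variance arbitrarily little. We may therefore assume that $\hat f$ has compact support.

Put $r=\{2\varepsilon/(3\sigma^2)\}^{1/2}$. Rescale $f$ by the factor $r$ and wrap it onto the circle. After multiplication by $2\pi$, this gives a nonnegative trigonometric polynomial $F$ with $F_0=1$ and $|F_n|=|\hat f(rn)|$. Its degree is $O(\varepsilon^{-1/2})=o(m)$. Moreover,

$$
\sqrt{2\rho}\,|F_1|-1=\tfrac23\varepsilon+o(\varepsilon),\qquad\sum_n|F_n|\sim\frac{\|\hat f\|_1}r .
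$$

Lemmas 1 and 2 give

$$
N(\rho)\le\{\tfrac{27}8+o(1)\}\,\sigma^2\|\hat f\|_1^2\,\varepsilon^{-3}.
$$

Taking the infimum over $f$ proves the upper bound.

### D.2 A dual function

Put $\eta=\{8/(27U)\}^{1/2}$ and fix $\kappa\in(0,1/3)$. We construct a real Schwartz function $h$, with $\hat h$ compactly supported, such that

$$
h(x)\ge1-\kappa-x^2/2\quad\text{for all }x,\qquad\|\hat h\|_\infty\le2\pi\eta. \tag{16}
$$

On the real Schwartz space, let $\ell(f)=\int f(x)(1-x^2/2)\,dx$. If $f$ is a probability density with variance $\sigma^2$, then

$$
\ell(f)\le1-\frac{\sigma^2}2\le\frac{\sqrt{8/27}}\sigma\le\eta\|\hat f\|_1 .
$$

By homogeneity, $\ell(f)\le\eta\|\hat f\|_1$ for all $f\ge0$. It follows that

$$
f\longmapsto\inf_{g\ge0}\{\eta\|\hat f+\hat g\|_1-\ell(g)\}
$$

is a finite sublinear functional. By the Hahn–Banach theorem, it dominates a linear functional $\mathcal L$. This functional satisfies $|\mathcal Lf|\le\eta\|\hat f\|_1$ for all $f$, and $\mathcal Lf\ge\ell(f)$ for $f\ge0$.

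Thus $\mathcal L$ is a real tempered distribution with $\mathcal L\ge1-x^2/2$. By $L^1$–$L^\infty$ duality, its Fourier transform is a function bounded by $2\pi\eta$.

Multiply $\mathcal L$ by $e^{-x^2/R^2}$ and then convolve with a smoothing density of variance $v$. Call the result $h$. The first operation averages the Fourier transform against a normal density. The second multiplies it by a smooth, compactly supported function of modulus at most one. So $\hat h$ is smooth, compactly supported and bounded by $2\pi\eta$.

Since $e^{-x^2/R^2}(1-x^2/2)\ge1-x^2/2-2/R^2$, we also have

$$
h(x)\ge1-x^2/2-2/R^2-v/2 .
$$

Taking $R$ large and $v$ small proves (16).

### D.3 Lower bound

Put $\xi=\varepsilon/(1-3\kappa)$ and

$$
u(x)=1-\{1+(1-2\kappa)\xi\}\cos x+\xi\sum_{n\in\mathbb Z}h\left(\frac{x+2\pi n}{\sqrt\xi}\right).
$$

We first check that $u\ge0$ for small $\varepsilon$. Uniformly in $x$, we have $u(x)=1-\cos x+O(\xi)$. Hence $u(x)\ge0$ for $L\sqrt\xi\le|x|\le\pi$, if $L$ is a large constant. For $x=y\sqrt\xi$ with $|y|\le L$, inequality (16) gives

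$$
u(x)/\xi=y^2/2-(1-2\kappa)+h(y)+o(1)\ge\kappa+o(1).
$$

By Poisson summation, the last term of $u$ is a trigonometric polynomial of degree $O(\varepsilon^{-1/2})$. Its coefficients have modulus at most $\eta\xi^{3/2}$.

Let $M=\min(m,\lfloor\varepsilon^{-3/4}\rfloor)$. Since $M^2\varepsilon\to\infty$, the degree of $u$ is eventually less than $M/2$, and

$$
\rho':=\rho/\cos^2(\pi/M)=\tfrac12+\varepsilon+o(\varepsilon).
$$

Sample $u$ on the grid of size $M$, and let $A$ be the average of the outer squares of its cyclic shifts. This matrix is circulant and completely positive. With $t=\eta^2\xi^3$, its coefficients on this grid satisfy

$$
A[0]=1+o(\varepsilon),\qquad4A[1]=1+2(1-2\kappa)\xi+o(\varepsilon),
$$

and $0\le A[n]\le t$ for $2\le n\le M-2$.

Set $\omega=\rho'/(2A[1])=1-2\kappa\xi+o(\varepsilon)$. Then

$$
K_{\rho'}+tMI-\omega A=(1-\omega A[0])J+\Gamma,
$$

where $\Gamma$ is circulant and $0\le\Gamma[n]\le t$ for every $n$. Thus $\Gamma\succeq0$ and $\operatorname{tr}\Gamma\le M^2t=O(\varepsilon^{3/2})$. On the other hand, $1-\omega A[0]=2\kappa\xi+o(\varepsilon)$. By (10), the matrix $K_{\rho'}+tMI$ is completely positive for small $\varepsilon$.

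Lemmas 1 and 4 now give

$$
N(\rho)\ge\frac1t-4M=\{(1-3\kappa)^3+o(1)\}\frac{27U}{8\varepsilon^3}.
$$

Letting $\kappa\downarrow0$ completes the proof. ∎

## Appendix E. Proof of Theorem 4

We use Ramsey's theorem and its bipartite form (Graham, Rothschild and Spencer 1990). For a fixed number of colours, every edge colouring of a sufficiently large complete graph contains a monochromatic complete subgraph of any prescribed size. The same holds for complete bipartite graphs.

Suppose that no such $a$ exists. For each $n$, partition the set of all pmfs on $\mathbf Z_m^2$ into finitely many cells of diameter at most $1/n$, and use the cells as colours. Apply the bipartite theorem, and then the ordinary theorem on each side. We obtain a network with two disjoint sets of $2n$ stations such that:

* Within the first set, the pmfs of $(X_i,X_j)$ for $i<j$ all lie within $1/n$ of one matrix $G_n$ of the form (1). The same holds in the second set with a matrix $G'_n$.
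* The pmfs from the first set to the second all lie within $1/n$ of one matrix $R_n$ of the form (1), with weight ratios at most $\Lambda$ and $|\rho|\ge\rho_*+\varepsilon$.

Let $f_n$ and $g_n$ be the empirical pmfs of the first $n$ and last $n$ stations in the first set. Then $\mathbb E\,f_ng_n^\top=G_n+O(1/n)$. Both $\mathbb E\,f_nf_n^\top$ and $\mathbb E\,g_ng_n^\top$ equal $(G_n+G_n^\top)/2+O(1/n)$. Taking traces gives $\mathbb E\|f_n-g_n\|^2=O(1/n)$, and therefore

$$
\mathbb E\,f_nf_n^\top=G_n+o(1).
$$

Define $f'_n$ in the same way for the second set. Then $\mathbb E\,f'_nf_n'^\top=G'_n+o(1)$ and $\mathbb E\,f_nf_n'^\top=R_n+o(1)$.

Normalize the weight vectors of $R_n$ to have sum one. By compactness, along a subsequence the parameters of $R_n$ converge, and $(f_n,f'_n)$ converges in distribution to some $(f,f')$. Every matrix of the form (1) has rank at most three, so $\mathbb E\,ff^\top$ and $\mathbb E\,f'f'^\top$ have rank at most three. Furthermore,

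$$
\mathbb E\,ff'^\top=Z^{-1}WKW',\qquad K_{kl}=1+\rho\cos(\theta_k-\delta\theta_l-\phi), \tag{17}
$$

where $W,W'$ are positive diagonal matrices, $Z>0$ and $|\rho|\ge\rho_*+\varepsilon$.

Since $\rho\ne0$, the column space of (17) is the three-dimensional space $WT$. It is contained in the span of the support of $f$. That span is the range of $\mathbb E\,ff^\top$ and has dimension at most three. Hence $u=W^{-1}f$ lies in $T$ almost surely. Likewise, $u'=W'^{-1}f'$ lies in $T$ almost surely.

As in Appendix C.3, every nonnegative $u\in T$ satisfies $2c|\hat u(\pm1)|\le\hat u(0)$. Taking Fourier coefficients in (17), we conclude that

$$
\frac{|\rho|}{2Z}=\big|\mathbb E\,\hat u(1)\hat u'(-\delta)\big|\le\frac{\mathbb E\,\hat u(0)\hat u'(0)}{4c^2}=\frac1{4c^2Z}.
$$

This says $|\rho|\le\rho_*$, a contradiction. The required integer $a$ therefore exists.

Finally, Kővári, Sós and Turán (1954) proved that a graph on $d$ vertices containing no complete bipartite subgraph with $a$ vertices on each side has $O_a(d^{2-1/a})$ edges. This gives the last assertion. ∎
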